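# A Short Proof of Committee Separability for Disjoint Compact and Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kobylkin and Khachai showed that two disjoint closed subsets of $R^n$ can be separated by a committee of affine functions if one of them is bounded and has finitely many limit points. We give a short self-contained proof that does not need the condition on limit points. The committee is obtained by taking one finite subcover, sorting it by distance from the origin, and using powers of two as weights.

**Keywords:** committee decision rule, separation of two sets, decision list.

## INTRODUCTION

A majority decision rule classifies a point of $R^n$ by a weighted vote of finitely many affine functions $l(x)=(d,x)-\alpha$. Here $(\cdot,\cdot)$ is the scalar product, and $|\cdot|$ will denote the Euclidean norm. As in [2], constant functions are allowed. Given disjoint sets $A,B\subset R^n$, put $\sigma(x)=1$ for $x\in A$ and $\sigma(x)=-1$ for $x\in B$. A function $l$ *votes for* a point $x\in A\cup B$ if $\sigma(x)l(x)>0$.

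**Definition 1.1** [1]. A finite family of affine functions with positive integer weights of total $q$ is a *committee separating $A$ and $B$* if, for every $x\in A\cup B$, the functions that vote for $x$ have total weight greater than $q/2$.

A function may be listed several times, since its copies can be merged by adding their weights. The finite case was settled by Mazurov.

**Theorem 1.1** [1]. *Disjoint finite sets $A,B\subset R^n$ have a separating committee with $q\le|A\cup B|$.*

Kobylkin and Khachai extended the existence statement to infinite sets.

**Theorem 1.2** [2, Theorem 3.1]. *Disjoint closed sets $A,B\subset R^n$ have a separating committee whenever one of them is bounded and has only finitely many limit points.*

Their proof deletes vertices of convex hulls one at a time and builds $n+2$ simplices at each step. It interleaves the limit points with the remaining points and ends with a count of votes in several cases. Below, Theorem 1.2 is proved from compactness and the expansion of $|x-p|^2$, with no assumption on limit points (Theorem 3.1). None of the cited results is used.

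The contribution is the proof, and no priority is claimed for the stronger statement. That statement can also be derived from the universal approximation theorem for threshold networks [3], with an extra step for the unbounded set, but this moves the difficulty into the approximation theorem. It is also covered by a criterion attributed to Krivonogov in [2, Theorem 1.2], if the upper and lower bounds there are read coordinatewise. We have not consulted the original of that criterion.

Several ingredients have a history. Cutting off points of one class at a time goes back at least to Mangasarian [4]. The resulting rules are known as seniority committees [5] or threshold decision lists, and their conversion to a weighted vote is standard (see Anthony [6]). The closest geometric arguments known to us concern ReLU networks. Hanin and Sellke [7] extend an approximation from a ball to a slightly larger ball by attaching pieces of small diameter, and then iterate. Ghosal, Mahankali, and Sun [8] make two sets linearly separable with one layer. As we recall it, their construction for finite sets also orders the points by norm and assigns a hyperplane to each. Here an open cover is chosen so that ordering by norm applies directly to infinite sets, with no iteration.

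## DEFINITION OF A SEPARATING LIST

We use the following form of a decision list, in which later entries have priority.

**Definition 2.1.** A sequence of affine functions $h_1,\dots,h_k$ with labels $\sigma_1,\dots,\sigma_k\in\{1,-1\}$ is a *separating list* for disjoint sets $A$ and $B$ if every $x\in A\cup B$ has an index $i$ such that

(a) $h_i(x)>0$ and $\sigma_i=\sigma(x)$;

(b) $h_j(x)<0$ for all $j>i$ with $\sigma_j\ne\sigma(x)$.

**Theorem 2.1.** *Two sets that have a separating list have a separating committee.*

**Proof.** For each $j=1,\dots,k$, take the function $\sigma_jh_j$ and the constant function $\sigma_j$, each with weight $2^j$. Fix $x\in A\cup B$ and its index $i$. By (a), both functions of index $i$ vote for $x$. For each $j>i$, at least one function of index $j$ votes for $x$: the constant if $\sigma_j=\sigma(x)$, and otherwise $\sigma_jh_j$, by (b). Hence the weight voting for $x$ is at least

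$$2^i+\sum_{j=i}^k2^j>\sum_{j=1}^k2^j=\frac q2. \tag{2.1}$$

Thus the family is a separating committee. ∎

## EXISTENCE OF A COMMITTEE FOR DISJOINT COMPACT AND CLOSED SUBSETS OF $R^n$

**Theorem 3.1.** *Disjoint closed sets $A,B\subset R^n$ have a separating committee whenever one of them is bounded.*

**Proof.** Negating all functions of a committee exchanges the two sets, so we may assume that $A$ is compact. Since $B$ is closed and misses $A$, there is $\delta>0$ with $|a-b|^2\ge2\delta$ for all $a\in A$ and $b\in B$. Take a cube $Q=[-M,M]^n$ whose interior contains $A$, and let $C=(A\cup B)\cap Q$.

For $p\in C$, define the affine function

$$g_p(x)=2(p,x-p)+\delta=|x|^2-|p|^2-|x-p|^2+\delta \tag{3.1}$$

and the set

$$U_p=\{x\in R^n:\ g_p(x)>0,\ \ |x|^2<|p|^2+\delta\}. \tag{3.2}$$

Each $U_p$ is open and contains $p$, so finitely many of them, $U_{p_1},\dots,U_{p_m}$, cover the compact set $C$. Number them so that

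$$|p_1|\le|p_2|\le\dots\le|p_m|. \tag{3.3}$$

For $j\le m$, put $h_j=g_{p_j}$ and $\sigma_j=\sigma(p_j)$. After these, append the $2n$ functions $\pm x_r-M$, $r=1,\dots,n$, where $x_r$ is the $r$th coordinate of $x$, and label each of them $-1$. By Theorem 2.1, it suffices to check that this is a separating list. Let $x\in A\cup B$.

If $x\notin Q$, then $x\in B$ and some appended function $h_i$ is positive at $x$. This function and all later ones have label $-1=\sigma(x)$, so (a) and (b) hold.

If $x\in Q$, choose $i\le m$ with $x\in U_{p_i}$. We claim that $h_j(x)<0$ for every $j\ge i$ with $\sigma_j\ne\sigma(x)$. When $j>m$, the point $x$ belongs to $A$, where all appended functions are negative. When $j\le m$, the points $x$ and $p_j$ belong to different sets, so $|x-p_j|^2\ge2\delta$. Moreover, $|x|^2<|p_i|^2+\delta\le|p_j|^2+\delta$, and (3.1) gives

$$h_j(x)<\delta-2\delta+\delta=0. \tag{3.4}$$

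This proves the claim, and with it (b). Finally, $h_i(x)>0$ by (3.2), so the claim for $j=i$ forces $\sigma_i=\sigma(x)$. This is (a). ∎

**Remark.** Theorem 3.1 contains Theorem 1.2. It also contains the second existence theorem of Kobylkin and Khachai [2, Theorem 3.3], where the bounded set is a convex body and the proof uses polyhedral approximation. As in their proof of Theorem 1.2, the weights grow geometrically, so the bound on $q$ in Theorem 1.1 is not recovered. Boundedness cannot simply be dropped: no committee separates the even positive integers from the odd ones [2].

**Example.** Constant functions occur both in our committee and in that of [2], and in general they are necessary. Let $n=1$, $A=\{0\}$, and $B=\{x:|x|\ge1\}$. Given finitely many nonconstant affine functions, for large $t$ each takes opposite signs at $t$ and $-t$. They therefore cannot give a majority to both of these points of $B$.

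## CONCLUSIONS

A compact subset of $R^n$ can be separated by a committee from any closed set disjoint from it. The proof rests on identity (3.1), which makes a finite subcover, sorted by norm and followed by the faces of a cube, into a separating list. Both existence theorems of [2] follow from this one argument.

## REFERENCES

1. Vl. D. Mazurov, *Committee Method in Optimization and Classification Problems* (Nauka, Moscow, 1990) [in Russian].
2. K. S. Kobylkin and M. Yu. Khachai, "Discriminative power for ensembles of linear decision rules," Pattern Recognit. Image Anal. **23** (2013). DOI: 10.1134/S1054661813030073.
3. K. Hornik, M. Stinchcombe, and H. White, "Multilayer feedforward networks are universal approximators," Neural Networks **2**, 359–366 (1989).
4. O. L. Mangasarian, "Multisurface method of pattern separation," IEEE Trans. Inf. Theory **14**, 801–807 (1968).
5. M. L. Osborne, "The seniority logic: A logic for a committee machine," IEEE Trans. Comput. **C-26**, 1302–1306 (1977).
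6. M. Anthony, "On constructing threshold networks for pattern classification," in *Constructive Neural Networks*, Studies in Computational Intelligence, Vol. 258 (Springer, Berlin, 2009), pp. 71–82.
7. B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278 (2017).
8. P. Ghosal, S. Mahankali, and Y. Sun, "Randomly initialized one-layer neural networks make data linearly separable," arXiv:2205.11716 (2022).
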